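# The minimum support threshold for α-protection in noisy high-dimensional tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A table is α-protective if no conjunction of attribute values selects a context in which the disparity between two groups exceeds α. Ruggieri obtained α-protection from t-closeness. We ask whether an optimal sanitizer can do better when contexts below a minimum support $k$ are ignored. Consider $n$ tuples and $d$ attributes, with $\ln^4 n\le d\le n$, whose cells are independent, take each value with probability at least a fixed $\eta>0$, and are otherwise arbitrary. We prove that, with high probability, the critical support has order $\ln n\ln d$. Above it, every protective randomized decision rule can be rounded without generalizing any cell. Below it, under Ruggieri's rule for single-group contexts, every sanitizer based on generalization and relabeling either loses a constant fraction of the information or makes almost all decisions satisfy a one-sided form of t-closeness. For independent uniform attributes, with constant fractions of binary and ternary ones and $d\gg\ln n$, we determine the trade-off for relabeling up to a factor $1+o(1)$, for supports up to order $d$ that are $n^{o(1)}$. In that range, with balanced groups and decisions, no decision rule beats a lottery.

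**Keywords.** Non-discrimination, α-protection, t-closeness, minimum support, curse of dimensionality.

## 1 Introduction

The α-protection model [18] looks for discrimination in every *context*, that is, in every set of individuals selected by a conjunction of attribute values. Ruggieri [17] showed that a t-close table [15] is protective in all contexts at once, and he used this to turn anonymization algorithms into sanitizers with a formal guarantee. The guarantee has a cost. A t-close table says little about who received which decision, and the experiments in [17] show that the utility of bucketization deteriorates with the number of attributes.

It is natural to blame the method. t-closeness is only a sufficient condition, and it also protects tiny contexts, which analysts usually discard by imposing a minimum support. Two situations show what is at stake.

- A publisher holds a table with many attributes. It has unlimited computing time, and it may generalize any cells and change any decisions. Can it protect all contexts with at least $k$ members at a small loss of information?

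- A bank knows all its applicants and wants to grant half of the loans, caring about nothing but passing an audit of all contexts with at least $k$ members of each group. A lottery leaves some unbalanced contexts by chance. Can a carefully optimized allocation do better?

In low dimension optimization helps a great deal. A tuple lies in at most $2^d$ contexts, so the Beck–Fiala theorem [3] rounds any randomized decisions with an error of $O(2^d)$ individuals per context, whatever the size of the table. In this paper, we show that this advantage disappears in high dimension.

Our first result concerns *noisy* tables, whose cells are independent and take each value with probability at least a fixed $\eta$. Any table with bounded domains becomes noisy after randomized response, so attributes, groups and decisions can be related in an arbitrary way. Suppose that $\ln^4 n\le d\le n$. We prove that, with high probability, *every set containing a constant fraction of the tuples includes a whole context with $\Omega(\ln n\ln d)$ members, and this remains true after any generalization of a small constant fraction of the cells* (Thm. 6). The set and the generalization may be chosen after seeing the table. Under the rule of [17] for contexts with a single group, α-protection at such supports therefore forces a constant information loss, or else one-sided t-closeness of almost all decisions (Cors. 7 and 8). The order $\ln n\ln d$ is optimal (Thm. 4).

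Our second result gives the exact constant, and it does not need single-group contexts. It assumes independent uniform attributes, with constant fractions of binary and ternary ones, $d\gg\ln n$, and no generalization. Put $\Lambda=\log_2 n\cdot\ln(d/\log_2 n)$. For supports $k=n^{o(1)}$ between a constant multiple of $\Lambda$ and $d$, we show that the contingency tables produced by a lottery are approximately reproduced by *every* assignment with the same totals, provided that these totals are of order $n$ (Thm. 11). With balanced groups and decisions, the smallest support at which a risk difference of α can be enforced is

$$(1+o(1))\,\frac{\Lambda}{(1+\alpha)\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha)},$$

and a lottery attains it (Cor. 12). For small α this is about $\Lambda/\alpha^2$.

It is well known that random decisions produce spurious patterns. The difficulty here is to beat all the exponentially many decisions and generalizations simultaneously, although each bad context is a very rare event. We do so by building a well-spread family of contexts on some of the attributes, and then letting the other attributes select the desired tuples from one of them.

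The paper is organized as follows. Sect. 2 sets up the model. Sect. 3 defines protection with a minimum support and treats large supports. Sect. 4 proves the lower bound for noisy tables and relates it to t-closeness. The exact trade-off is derived in Sect. 5. Sect. 6 discusses related work, and Sect. 7 summarizes the results and their limits.

## 2 Preliminaries

We use the itemset terminology of [17]. A table has $n$ tuples and $d$ *potentially non-discriminatory* (PND) attributes $A_1,\dots,A_d$, each with a finite domain of at least two values. Each tuple also has a group (protected or unprotected) and a decision (negative or positive). An *itemset* is a set of items $A_j=v$, at most one for each PND attribute. Its *cover*, also called a *context*, is the set of tuples satisfying all its items. Its *support* is the size of the cover.

A *generalization* replaces each PND cell by a subset $V$ of its domain that contains the original value. The cell is *generalized* if $|V|>1$, and we identify $\{v\}$ with $v$. As in [17], these subsets are the values of the released table, and covers in that table are defined by equality with them. The definition includes cell suppression, all forms of recoding, and the outputs of *Mondrian* [14] and *Sabre* [5]. The *information loss* is the average of $(|V|-1)/(|dom(A_j)|-1)$ over all PND cells. A *relabeling* is any change of the decisions.

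**Definition 1.** Let $0<\eta\le 1/2$. A random table is *η-noisy* if its $nd$ PND cells are independent, and each of them takes every value of its domain with probability at least $\eta$.

The distributions may differ from cell to cell. Domains have at most $1/\eta$ values, and any $h$ tuples agree on a given attribute with probability at most $(1-\eta)^{h-1}$. Our bounds depend on the distributions only through $\eta$, so they also hold for mixtures of noisy tables.

**Example 2.** Take any table with binary attributes and flip each cell independently with probability $\eta$. The result is η-noisy. Some assumption of this kind is needed for a lower bound. If the tuples come in blocks of four with identical PND values, one for each combination of group and decision, then every context is perfectly balanced.

All asymptotics are for $n\to\infty$, and *w.h.p.* means with probability $1-o(1)$. We write $D(\rho\|\pi)$ for relative entropy, in natural logarithms. Besides the Chernoff, Hoeffding and Pinsker inequalities, we use three standard facts.

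- *Convex distance* [20, Thm. 4.1.1]. For an event $\mathcal B$ in a finite product probability space, let
$$d_T(\xi,\mathcal B)=\sup_{w\ge0,\ \|w\|_2=1}\ \min_{\xi'\in\mathcal B}\ \sum_{i:\xi_i\ne\xi_i'}w_i .$$
Then $P(\mathcal B)\,P(d_T(\xi,\mathcal B)\ge t)\le e^{-t^2/4}$.

- *Bounded differences* [16]. If $\Phi$ is a function of $n$ independent variables, each of which can change it by at most 2, then $E\,e^{t(\Phi-E\Phi)}\le e^{t^2n/2}$.

- *Types* [7, Sect. 11.1]. The empirical distribution of $z$ independent draws from a distribution $\pi$ on $r$ symbols has at most $(z+1)^r$ possible values. Each value $\rho$ has probability between $(z+1)^{-r}e^{-zD(\rho\|\pi)}$ and $e^{-zD(\rho\|\pi)}$.

## 3 Discrimination protection with a minimum support

We allow randomized decisions. Let $y_i\in[0,1]$ be the probability of a negative decision for tuple $i$, so that ordinary decisions have $y_i\in\{0,1\}$. Let $p_-$ be the mean of $y_i$ over the table. In a context, let $p_1$ and $p_2$ be the means over its protected and its unprotected tuples. The *risk difference* is $RD=p_1-p_2$.

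If a group is absent from the context, its mean is taken to be $p_-$. This is the rule introduced in [17, Sect. 3.3] to detect tokenism, and we call it the *single-group rule*.

**Definition 3.** A table is *$(\alpha,k)$-protective* if $RD\le\alpha$ in every non-empty context in which each group is either absent or has at least $k$ members.

For $k=1$ this is α-protection w.r.t. $RD$ as defined in [17]. When $k$ is large, nothing is lost in passing from randomized decisions to actual ones.

**Theorem 4.** *For every $\eta$ there is $C$ with the following property. Consider an η-noisy table with $2\le d\le n$, arbitrary groups, $0<\delta\le1$ and $k\ge C\delta^{-2}\ln n\ln d$. Suppose that the randomized decisions $y$, which may depend on the table, are $(\alpha,k)$-protective. Then decisions drawn independently with probabilities $y_i$ are w.h.p. $(\alpha+\delta,k)$-protective.*

*Proof.* Let $h=1+\lceil 2\ln d/\eta\rceil$ and $m=\lceil (h+1)\ln n/\ln d\rceil=O(\ln n)$. The probability that some $h$ tuples agree on some $m$ attributes is at most $n^hd^m(1-\eta)^{(h-1)m}\le n^hd^{-m}\le1/n$. So w.h.p. every itemset with support at least $h$ has fewer than $m$ items. There are at most $(1+d/\eta)^m=e^{O(\ln n\ln d)}$ such itemsets, and $k\ge h$ if $C$ is large.

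Now fix the table. On a set of at least $k$ tuples, the drawn rate of negative decisions differs from its expectation by more than $\delta/2$ with probability at most $2e^{-\delta^2k/2}$. A union bound over both groups in the relevant contexts, and over the whole table, completes the proof. □

## 4 Unavoidable contexts

### 4.1 A selection lemma

Adding an item to an itemset intersects its cover $F$ with a random set $R$ of tuples. We need $F\cap R$ to have a prescribed, very unlikely composition for at least one $F$ in a large family. The next lemma shows that this fails with exponentially small probability, provided that the sets in the family overlap little. It also lets us almost avoid an exceptional set $B$ that is chosen after $R$.

**Lemma 5.** *Let $0<\theta\le1/2$, $0<q\le1$ and $u>0$. Let $R$ contain each tuple independently, with probabilities in $[\theta,1-\theta]$. Let $\mu$ be a probability distribution on non-empty sets of tuples. For each $F$ in its support, let $E_F$ be an event that depends only on $F\cap R$, with $P(E_F)\ge q$. Suppose that, for independent $F,F'\sim\mu$,*

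$$E\Big[\,|F\cap F'|\,\min\{\theta^{-|F\cap F'|},1/q\}\Big]\le\Gamma\le 1/16. \tag{1}$$

*Call a set $F$ in the support* near *if $E_F$ can be made true by changing the membership in $R$ of fewer than $u$ tuples. Then, with probability at least $1-2\exp(-u^2/(256\,\Gamma))$, for every set $B$ of tuples there is a near $F$ with $|F\cap B|\le8\sqrt{\Gamma|B|}$.*

*Proof.* Put $w_F=\mu(F)\mathbf 1_{E_F}/P(E_F)$, $W=\sum_Fw_F$ and $\ell_i=\sum_{F\ni i}w_F$. Then $EW=1$.

The events of disjoint sets are independent. For arbitrary $F$ and $F'$, each membership pattern on $F\cap F'$ has probability at least $\theta^{|F\cap F'|}$. Conditioning on $F\cap R$ therefore gives

$$P(E_F\cap E_{F'})\le P(E_F)P(E_{F'})\min\{\theta^{-|F\cap F'|},1/q\}.$$

By (1), $\operatorname{Var}W\le\Gamma$ and $E\|\ell\|_2^2\le\Gamma$. By the Chebyshev and Markov inequalities, the event $\mathcal G$ that $W\ge1/2$ and $\|\ell\|_2\le2\sqrt\Gamma$ has probability at least $1/2$.

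Let $\mathcal B$ be the event that the conclusion fails, and take outcomes $R\in\mathcal G$ and $R'\in\mathcal B$. The weights $w_F/W$ computed at $R$ form a distribution $\nu$ on sets whose events hold at $R$. Its vector of marginals $\bar\ell=\ell/W$ has norm at most $4\sqrt\Gamma$. We claim that

$$\sum_{i\in R\triangle R'}\bar\ell_i>u/2 .$$

The sum is the expectation of $|F\cap(R\triangle R')|$ under $\nu$. If it were at most $u/2$, the sets that are near at $R'$ would have $\nu$-measure at least $1/2$. Conditioning $\nu$ on them would give marginals of norm at most $8\sqrt\Gamma$. By Cauchy–Schwarz, the expectation of $|F\cap B|$ would then be at most $8\sqrt{\Gamma|B|}$ for every $B$, contrary to $R'\in\mathcal B$.

Hence $d_T(R,\mathcal B)\ge u/(8\sqrt\Gamma)$ throughout $\mathcal G$. The convex distance inequality gives the stated bound on $P(\mathcal B)$. □

### 4.2 Homogeneous contexts in noisy tables

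We can now prove the first main result. It does not mention groups or decisions, which will enter only through the choice of $T$.

**Theorem 6.** *For all $\eta$ and $0<\tau\le1$ there are $\varepsilon,c>0$ such that, for $\ln^4n\le d\le n$, an η-noisy table has w.h.p. the following property. For every generalization of at most $\varepsilon nd$ cells and every set $T$ of at least $\tau n$ tuples, the generalized table has a context that is contained in $T$ and has at least $c\ln n\ln d$ tuples.*

*Proof.* Let $Q=2^{1/\eta}$, which bounds the number of released values of an attribute. Set

$$b=\lfloor d^{1/3}\rfloor,\quad m=\Big\lfloor\frac\eta2\log_2n\Big\rfloor,\quad h=\lceil c_1\ln d\rceil,\quad s=\lfloor c_3\ln n\ln d\rfloor,\quad S=\frac{16s}{\tau},\quad\gamma=\frac{\eta\tau}{128Q}.$$

The constant $c_1>0$ is small in terms of $\eta$, and $c_2=\min\{c_1\eta/2,\,1/24\}$. The constant $c_3>0$ is small in terms of $\eta,\tau,c_2$, and $\varepsilon$ is chosen last. Form $\lfloor d/b\rfloor$ disjoint *blocks* of $b$ attributes.

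*Step 1: properties of the original table.* W.h.p. every block satisfies the following.

- (N1) Any two tuples differ on at least $\eta b/2$ of its attributes.
- (N2) Any $h$ tuples all agree on at most $bd^{-c_2}$ of its attributes.
- (N3) For every set $U$ of at least $s$ tuples, at least $3b/4$ of its attributes take each of their values on at least $\eta|U|/2$ tuples of $U$.

Note that $b/\ln n\ge d^{1/12}/2\to\infty$. A given pair violates (N1) with probability at most $e^{-\eta b/8}$.

For (N2), the number of agreements of $h$ given tuples is dominated by a binomial variable with mean at most $2bd^{-c_1\eta}$. The threshold $t=bd^{-c_2}$ is more than six times this mean, so it is reached with probability at most $2^{-t}$. Moreover, $t/(h\ln n)\to\infty$.

For (N3), one attribute fails for $U$ with probability at most $\eta^{-1}e^{-\eta|U|/8}\le e^{-\eta|U|/10}$. Hence more than $b/4$ attributes fail with probability at most $2^be^{-\eta|U|b/40}$.

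In each case a union bound over the blocks and the sets of tuples applies.

*Step 2: a random tree of contexts.* A *configuration* consists of a block, a generalization of the cells of that block, and a set $T_0$ of at least $\tau n/2$ tuples, each with at most $\eta b/64$ generalized cells in the block. Fix a configuration whose block satisfies (N1)–(N3).

Draw attributes $a_1,a_2,\dots$ independently and uniformly from the block, and grow a tree of contexts whose root is the whole table. A node with at most $s$ tuples of $T_0$ is a leaf. Any other node, at depth $j$, is split according to the released value of $a_{j+1}$.

Call a split *balanced* if at least two children contain at least $\eta s/4$ tuples of $T_0$ each. Consider an internal node, and let $U$ be its intersection with $T_0$. At most $b/16$ attributes of the block have more than $\eta|U|/4$ generalized cells in $U$. Together with (N3), this shows that the split is balanced with probability at least $1/2$, given the earlier draws.

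Balanced splits are branching points of the subtree of nodes having at least $\eta s/4$ tuples of $T_0$. Any truncation of that subtree has at most $4n/(\eta s)$ terminal nodes, since these are disjoint, and it has fewer branching points than terminal nodes. So the expected number of internal nodes of our tree is at most $8n/(\eta s)$. The tree is almost surely finite, and its expected number of leaves is at most $8Qn/(\eta s)$.

Call a leaf *usable* if:

1. its depth is at least $m$;
2. at most $\eta m/8$ of the first $m$ items on its path have generalized values;
3. it contains at least $\gamma s$ tuples of $T_0$;
4. it contains at most $S$ tuples in all.

We bound the expected number of tuples of $T_0$ lost to each condition. At most $Q^m\le\sqrt n$ leaves violate the first, and they hold $o(n)$ such tuples. By Markov's inequality, a tuple of $T_0$ has generalized values in more than $\eta m/8$ of $a_1,\dots,a_m$ with probability at most $1/8$, so the second loses at most $|T_0|/8$. The third loses at most $8Q\gamma n/\eta=\tau n/16\le|T_0|/8$. At most $n/S$ leaves violate the fourth, which loses at most $sn/S\le|T_0|/8$.

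Thus the leaf containing a uniformly random tuple of $T_0$, in a random tree, is usable with probability at least $1/2$. Let $\mu$ be the distribution of that leaf conditioned on its being usable.

*Step 3: the overlaps are small.* In a given tree, a given leaf is selected with probability at most $s/|T_0|$. For every non-empty set $V$ of tuples it follows that

$$\mu(F\supseteq V)\le\frac{4s}{\tau n}\,P(V\text{ lies in a usable leaf}).$$

If $V$ lies in a usable leaf, its tuples agree *in the original table* on all but $\eta m/8$ of $a_1,\dots,a_m$. For $|V|=2$ this has probability at most $e^{-\eta m/16}$, by (N1) and the Chernoff bound. For $|V|=h$ it has probability at most $2^md^{-c_2m/2}\le d^{-c_2m/4}$, by (N2).

Fix $F$ with $|F|\le S$, draw $F'\sim\mu$, and let $Z=|F\cap F'|$. Separating the cases $Z=1$, $2\le Z<h$ and $Z\ge h$, we obtain

$$E[Z\eta^{-Z}]\le\frac{4s}{\tau n}\Big(\frac S\eta+h\eta^{-h}S^2e^{-\eta m/16}+S\Big(\frac2\eta\Big)^Sd^{-c_2m/4}\Big).$$

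Since $d\le n$, we have $\eta^{-h}\le\eta^{-1}n^{c_1\ln(1/\eta)}$. So the second term in parentheses is $o(1)$ when $c_1$ is small. The third is $o(1)$ when $c_3$ is small, because $m\ln d=\Theta(\ln n\ln d)$. Hence (1) holds, for $\theta=\eta$ and any $q$, with

$$\Gamma=C_0s^2/n,\qquad C_0=65/(\eta\tau^2).$$

*Step 4: the last item.* Fix a block and condition on its original cells, assuming that they satisfy (N1)–(N3). For each attribute $A_j$ outside the block, fix a value $v_j$, and let $R_j$ be the set of tuples whose original value is $v_j$. These random sets are independent.

For a given configuration on this block, apply Lemma 5 to $R_j$ with $u=1$, $q=\eta^S$, and $E_F$ the event

$$F\cap R_j=F\cap T_0 .$$

Say that $A_j$ *fails* if the conclusion of the lemma does not hold. At least $d/2$ attributes fail with probability at most

$$2^d\big(2e^{-n/(256C_0s^2)}\big)^{d/2}=e^{-\Omega(nd/s^2)}.$$

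The block has at most $2^nQ^{nb}=e^{O(nb)}$ configurations. Since $\ln^2n\le\sqrt d$, we have $b=o(d/s^2)$. A union bound shows that w.h.p., for every block and every configuration on it, fewer than $d/2$ attributes fail.

*Step 5: conclusion.* Assume that this event and the event of Step 1 hold. Take any generalization and any $T$ as in the statement. Some block has at most $2\varepsilon nb$ generalized cells. At most $128\varepsilon n/\eta$ tuples have more than $\eta b/64$ of them, and this number is at most $\tau n/2$ if $\varepsilon\le\eta\tau/256$. Removing those tuples from $T$ leaves a set $T_0$, and so defines a configuration.

At most $d/4$ attributes have more than $4\varepsilon n$ generalized cells. Therefore some attribute $A_j$ outside the block does not fail and is generalized only on a set $B$ with $|B|\le4\varepsilon n$. We obtain a usable leaf $F$ with $F\cap R_j=F\cap T_0$ and

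$$|F\cap B|\le16s\sqrt{C_0\varepsilon}\le\gamma s/2,$$

where the last inequality holds for small $\varepsilon$. Add the item $A_j=v_j$ to the itemset of $F$. In the generalized table its cover is $(F\cap R_j)\setminus B=(F\cap T_0)\setminus B$. This set is contained in $T$ and has at least $\gamma s/2$ tuples, so we can take $c=\gamma c_3/4$. □

### 4.3 From α-protection to t-closeness

If $|y_i-p_-|\le t$ for every tuple, then every context is t-close and has $RD\le 2t$. This is the mechanism behind Thm. 10 of [17]. Our theorem reverses the implication, up to the factor 2 and a small fraction of exceptions.

**Corollary 7.** *Under the assumptions of Thm. 6, the following holds w.h.p. Choose any groups, any decisions $y\in[0,1]^n$, and any generalization with information loss at most $\eta\varepsilon$. Suppose that the result is $(\alpha,k)$-protective for some $k\le c\ln n\ln d$. Then:*

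- *fewer than $\tau n$ protected tuples have $y_i>p_-+\alpha$;*
- *fewer than $\tau n$ unprotected tuples have $y_i<p_--\alpha$.*

*If the result is also $(\alpha,k)$-protective with the two groups exchanged, then $|y_i-p_-|\le\alpha$ for all but $4\tau n$ tuples.*

*Proof.* A generalized cell has loss at least $\eta$, so at most $\varepsilon nd$ cells are generalized. Let $T$ be the first set in the statement. If $|T|\ge\tau n$, Thm. 6 gives a context inside $T$ with at least $k$ tuples. There $p_1>p_-+\alpha$, and $p_2=p_-$ by the single-group rule, a contradiction. The other cases are symmetric. □

For ordinary decisions the conclusion is drastic.

**Corollary 8.** *Under the assumptions of Thm. 6, w.h.p. every combination of generalization and relabeling whose output is $(\alpha,k)$-protective, with decisions in $\{0,1\}$, $\alpha<\min\{p_-,1-p_-\}$ and $k\le c\ln n\ln d$, has one of two properties:*

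- *its information loss exceeds $\eta\varepsilon$; or*
- *with fewer than $2\tau n$ exceptions, it accepts all protected tuples and rejects all unprotected ones.*

*Here $p_-$ refers to the output.*

*Proof.* Apply Cor. 7, noting that $p_-+\alpha<1$ and $p_--\alpha>0$. □

**Example 9.** Attach to a noisy table, with $\ln^4 n\le d\le n$, groups and decisions determined by independent fair coins. Let $\alpha=1/4$ and forbid relabeling. For $k$ a large constant multiple of $\ln n\ln d$, the table is w.h.p. already $(\alpha,k)$-protective, by Thm. 4 with $y_i=1/2$. For $k$ a small constant multiple, Cor. 8 shows that every protective generalization has an information loss bounded away from zero. The optimal loss thus goes from zero to a positive constant when the minimum support changes by a constant factor, although the decisions were made with no bias at all.

## 5 The exact trade-off for uniform attributes

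We now consider relabeling alone and determine the leading constant. The argument allows any fixed number $r\ge2$ of *types*. A *labeling* assigns a type to each tuple, and the *composition* of a set of tuples is the distribution of types in it. A 4-fold contingency table corresponds to $r=4$. Larger $r$ accounts for multi-valued groups and decisions.

**Definition 10.** A random table is *uniform* if its PND cells are independent and uniformly distributed on domains of bounded size, at least a constant fraction of the attributes are binary, and at least a constant fraction are ternary. We put
$$\Lambda=\log_2n\cdot\ln(d/\log_2n).$$

The ternary attributes are used only to obtain expected supports other than $n/2^j$. We assume $d/\ln n\to\infty$, so that $\Lambda/\ln n\to\infty$.

**Theorem 11.** *Fix $r\ge2$ and $0<\tau,\varepsilon<1$. Consider a uniform table with $d/\ln n\to\infty$, and let $K\le d$ with $K=n^{o(1)}$.*

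*(a) W.h.p. the following holds for every labeling whose overall composition $\pi$ has all entries at least $\tau$. Whenever $\tau\Lambda\le k\le K$ and $\rho$ is a distribution with*

$$k\,D(\rho\|\pi)\le(1-\varepsilon)\Lambda,$$

*there is a context of size between $(1-\varepsilon)k$ and $(1+\varepsilon)k$ whose composition is within $\varepsilon\sqrt{\Lambda/k}$ of $\rho$ in the $\ell_1$ norm.*

*(b) Suppose that the types are drawn from $\pi$, independently of each other and of the PND cells. Then w.h.p. every context of size $z\ge\tau\Lambda$ has a composition $\rho$ with $z\,D(\rho\|\pi)\le(1+\varepsilon)\Lambda$.*

*Proof.* We start with (b). Let $m=\lceil\log_2n\rceil$. There are at most $(O(d/m))^m=e^{(1+o(1))\Lambda}$ itemsets with at most $m$ items. An itemset with exactly $m$ items has expected support at most 1, so its support reaches $\tau\Lambda$ with probability at most $1/\lceil\tau\Lambda\rceil!=e^{-\omega(\Lambda)}$. Thus w.h.p. only itemsets with fewer than $m$ items matter. Given the PND cells, each of them violates the claim with probability at most $(n+1)^re^{-(1+\varepsilon)\Lambda}$. Since $\ln n=o(\Lambda)$, a union bound proves (b).

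For (a), choose $\delta>0$ small in terms of $r,\tau,\varepsilon$. Since $\ln2/\ln3$ is irrational, the ratio of consecutive integers of the form $2^i3^j$ tends to 1. So there are $\theta_0\le\delta/2$ and a finite set $\Theta\subset(0,\delta]$ of numbers $2^{-i}3^{-j}$ that approximate every point of $[\theta_0/2,\theta_0]$ within a factor $1\pm\delta$.

Given $k$, choose $m$ such that $s=n2^{-m}$ satisfies $k/s\in[\theta_0/2,\theta_0]$. Then choose $\theta\in\Theta$ such that $\lambda=\theta s$ is within a factor $1\pm\delta$ of $k$. Only $o(\ln n)$ pairs $(m,\theta)$ arise. Uniformly over them, $s=n^{o(1)}$ and $m=(1-o(1))\log_2n$.

Reserve half of the binary attributes, say $b$ of them, where $b$ has order $d$. Let $\mu_0$ be the distribution of the cover $F_{J,v}$, where $J$ is a uniformly random $m$-set of reserved attributes and $v$ is uniform in $\{0,1\}^J$.

*Step 1: most covers are representative, for all labelings.* Let $f_\sigma(F)$ be the number of tuples of type $\sigma$ in $F$, and put

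$$\operatorname{err}(F)=\sum_\sigma|f_\sigma(F)-s\pi_\sigma|,\qquad\Phi_J=\sum_v\operatorname{err}(F_{J,v}).$$

For a fixed labeling, $E\Phi_J\le2^m\sqrt{rs}$, and changing the cells of one tuple changes $\Phi_J$ by at most 2.

Let $g=\lfloor b/m\rfloor$. The mean $\bar\Phi$ of $\Phi_J$ over all $J$ is an average of means over $g$ disjoint sets $J$, and disjoint sets give independent variables. Bounded differences and Jensen's inequality yield $E\,e^{t(\bar\Phi-E\bar\Phi)}\le e^{t^2n/(2g)}$. So $\bar\Phi$ exceeds its expectation by $2n\sqrt{\ln r/g}$ with probability at most $r^{-2n}$.

There are $r^n$ labelings. Hence w.h.p., for all of them and all relevant $m$, the $\mu_0$-mean of err is at most

$$\Delta=\sqrt{rs}+2s\sqrt{\ln r/g}=o(\sqrt{k\Lambda}).$$

The last estimate uses $k\le d$, which gives $s/g=O(m)=o(\Lambda)$. Let $\mu$ be $\mu_0$ conditioned on $\operatorname{err}(F)\le2\Delta$, an event of probability at least $1/2$.

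*Step 2: the overlaps are small.* Put $q=e^{-(1-\varepsilon/2)\Lambda}$, and let $\Gamma_0$ be the left side of (1) for $\mu_0$. It does not depend on the labeling. We bound its expectation over the reserved attributes.

Suppose that $|J\cap J'|=j$. The two itemsets are compatible with probability $2^{-j}$. In that case the size $Z$ of their common cover is binomial with mean $\kappa=s2^{j-m}$, and otherwise $Z=0$. Notice that $2^{-j}\kappa=s^2/n$.

Let $j_0=\lceil\log_2(s/\theta)\rceil=o(m)$. If $j\le m-j_0$, then $\kappa\le\theta$ and

$$E[Z\theta^{-Z}]\le(\kappa/\theta)e^{\kappa/\theta}\le e\kappa/\theta .$$

For larger $j$ we use $E[Z/q]=\kappa/q$, together with

$$P(|J\cap J'|\ge m-j_0)\le2^m(m/b)^{m-j_0}=e^{-(1-o(1))\Lambda}=o(q).$$

Hence $E\Gamma_0=O(s^2/n)$. By Markov's inequality, w.h.p. $\Gamma_0\le s^2\ln n/n$ for all the $o(\ln n)$ pairs $(m,\theta)$. Then (1) holds for $\mu$ with $\Gamma=4s^2\ln n/n=o(1)$, whatever the labeling.

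*Step 3: the probability of the target table.* Let $R$ contain each tuple independently with probability $\theta$. Put $z_\sigma=\lfloor\lambda\rho_\sigma\rfloor$, and let $E_F$ be the event that $F\cap R$ contains exactly $z_\sigma$ tuples of each type $\sigma$. We show that $P(E_F)\ge q$ for every $F$ in the support of $\mu$.

Write $f_\sigma=f_\sigma(F)$ and $x_\sigma=\theta f_\sigma$. Since $\sqrt{k\Lambda}=O(k)$, we have $\tau s/2\le f_\sigma\le 2s$, and so $z_\sigma\le\delta s<f_\sigma$. Let $H(z,x)=z\ln(z/x)-z+x$. The bound on types, applied to each binomial variable, and the inequality $\ln(1+t)\le t$ give

$$-\ln P(E_F)\le\sum_\sigma\Big(H(z_\sigma,x_\sigma)+\frac{(x_\sigma-z_\sigma)^2}{f_\sigma-x_\sigma}\Big)+O(\ln s).$$

By Pinsker's inequality and Step 1, $\sum_\sigma|x_\sigma-z_\sigma|\le3\sqrt{k\Lambda}$. Also $f_\sigma-x_\sigma\ge\tau s/4$ and $k/s\le\delta$. So the fractions add up to at most $36\delta\Lambda/\tau$.

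Next replace $x_\sigma$ by $\lambda\pi_\sigma$. This moves it by $o(\sqrt{k\Lambda})$, over an interval on which $|\partial H/\partial x|=|x-z_\sigma|/x=O(\sqrt{\Lambda/k})$. So $H$ changes by $o(\Lambda)$. Replacing $z_\sigma$ by $\lambda\rho_\sigma$ changes it by a further $O(\ln k)$. Finally,

$$\sum_\sigma H(\lambda\rho_\sigma,\lambda\pi_\sigma)=\lambda D(\rho\|\pi)\le(1+\delta)(1-\varepsilon)\Lambda .$$

For small $\delta$, the total is at most $(1-\varepsilon/2)\Lambda$, as required.

*Step 4: the last items.* Condition on the reserved attributes, assuming the events of Steps 1 and 2. Write $\theta=2^{-i}3^{-j}$. The remaining attributes supply $\Omega(d)$ disjoint batches, each with $i$ binary and $j$ ternary attributes. Fix an itemset on all the attributes of each batch. The covers of these itemsets are independent copies of $R$.

Apply Lemma 5 with $u=\delta\sqrt{\lambda\Lambda}$. We have $u^2/\Gamma=\Omega(n\Lambda/(K\ln n))\to\infty$. The probability that no batch gives a near set is therefore at most

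$$\exp\Big(-\Omega\Big(\frac{dn\Lambda}{K\ln n}\Big)\Big)=e^{-\omega(n)}.$$

There are only $e^{O(n)}$ choices of the labeling, of $(m,\theta)$ and of the vector $(z_\sigma)$. So w.h.p., for each of them, some batch gives a near set $F$.

Then $F\cap R$ is a context whose vector of counts is within $u+r\le2u$ of $\lambda\rho$ in the $\ell_1$ norm. Its size differs from $\lambda$ by at most $2u\le2\delta\lambda\sqrt{2/\tau}$. Its composition is within $4u/\lambda=4\delta\sqrt{\Lambda/\lambda}$ of $\rho$. For small $\delta$ this proves (a). □

At $k=\tau\Lambda$ and $\varepsilon\le 1/2$, every $\rho$ qualifies in (a), since $\tau D(\rho\|\pi)\le\tau\ln(1/\tau)\le1/e$. So if each of the four entries of the overall contingency table is at least $\tau n$, some context has at least $\tau\Lambda/3$ members of each group and a risk difference arbitrarily close to 1. The single-group rule plays no part in this.

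The theorem also gives the whole trade-off curve. We state it for balanced groups and decisions, where it has a closed form. Let

$$\psi(\alpha)=(1+\alpha)\ln(1+\alpha)+(1-\alpha)\ln(1-\alpha),\qquad0\le\alpha\le1 .$$

This function is increasing and convex, with $\alpha^2\le\psi(\alpha)\le(2\ln2)\alpha^2$. Let $M_k$ be the largest risk difference among the contexts with at least $k$ members of each group.

**Corollary 12.** *Fix $0<\tau,\varepsilon<1$. Consider a uniform table with $d/\ln n\to\infty$, whose groups are determined by independent fair coins. Let $\tau\Lambda\le k\le d/3$ with $k=n^{o(1)}$, and put*

$$\alpha_k=\psi^{-1}\big(\min\{\Lambda/k,\ 2\ln2\}\big).$$

*Then w.h.p.:*

- *decisions made by independent fair coins have $M_k\le(1+\varepsilon)\alpha_k$;*
- *every assignment of decisions that rejects a fraction $1/2\pm n^{-1/3}$ of each group has $M_k\ge(1-\varepsilon)\alpha_k$.*

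*Proof.* Let $\pi^0$ be uniform on the four types. Consider a context of size $z$ and composition $\rho$, with at least $k$ members of each group and $RD\ge0$. The chain rule and convexity give

$$zD(\rho\|\pi^0)\ge k\big(D(p_1\|\tfrac12)+D(p_2\|\tfrac12)\big)\ge k\,\psi(RD).$$

For the lottery, Thm. 11(b) yields $\psi(RD)\le(1+\varepsilon)\Lambda/k$. Since $\psi$ is convex and $\psi(0)=0$, the first claim follows.

For the second, let $\alpha=(1-\varepsilon/2)\alpha_k$. Let $\rho$ have equal groups, with $p_1=(1+\alpha)/2$ and $p_2=(1-\alpha)/2$, and put $k'=2(1+\varepsilon/4)k$. Then

$$k'D(\rho\|\pi^0)=(1+\varepsilon/4)\,k\,\psi(\alpha)\le(1-\varepsilon/4)\Lambda .$$

W.h.p. every assignment under consideration has $\|\pi-\pi^0\|_1=O(n^{-1/3})$, so replacing $\pi^0$ by $\pi$ changes the left side by $o(1)$. Apply Thm. 11(a) to $k'$ and $\rho$, with $\min\{\tau,1/5\}$ in place of $\tau$ and a sufficiently small accuracy parameter. Since $\sqrt{\Lambda/k}=O(\alpha_k)$, the resulting context has at least $k$ members of each group and $RD\ge(1-\varepsilon)\alpha_k$. □

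In particular, for fixed $0<\alpha<1$ and $d\le n$, the critical support is $(1+o(1))\Lambda/\psi(\alpha)$. When $k/\Lambda\to\infty$ within the stated range, the least attainable risk difference is $(1+o(1))\sqrt{\Lambda/k}$.

**Example 13.** For $n=10^6$ and $d=1000$ we have $\Lambda\approx78$, and $\psi(1/2)\approx0.26$. The leading term puts the threshold for a risk difference of 50 percentage points at about 300 members of each group. Since the corollary is asymptotic, this figure indicates a scale and is not a guarantee for tables of that size.

## 6 Related work

**Sanitization methods.** Relabeling heuristics are studied in [9, 12]. Ruggieri [17] gave a guarantee for all contexts, and he proved that optimal generalization is NP-hard. He also observed experimentally that his bounds are approached as the minimum support decreases. Hardness leaves open whether good solutions exist. Thms. 6 and 11 exclude them, in the stated ranges, regardless of running time. To our knowledge, no earlier lower bound on the minimum support for itemset contexts holds for all relabelings and all low-loss generalizations.

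**Subgroup fairness and spurious discoveries.** Kearns et al. [13] observe that fairness cannot be required on all subsets of a population. They restrict the family of subgroups, weight disparities by subgroup size, and use uniform convergence. Corrections for multiple testing in pattern mining [22] bound the patterns caused by chance. Thm. 4 and Thm. 11(b) are routine bounds of these kinds, and our contribution is the matching lower bounds. Than [21] proves minimax lower bounds on subgroup disparity for learning from samples. In our setting the decision maker sees the entire population on which it is audited.

**The curse of dimensionality.** Aggarwal [1] showed that k-anonymity requires a large information loss in high dimension, because tuples are far apart. With a minimum support, α-protection does not require any tuples to be made identical, so that argument does not apply. Cor. 8 supplies a counterpart for non-discrimination. The use of noisy inputs follows smoothed analysis [19].

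**Colorings of random point sets.** The closest mathematical results are geometric. Chen, Pach, Szegedy and Tardos [6] proved that, for a fixed number of colors, w.h.p. every coloring of a large random planar set has a monochromatic axis-parallel rectangle with at least any fixed number of points. Jin, Kwan and Lichev [11] obtained nearly sharp bounds for boxes containing two points, in every fixed dimension. Both papers expose fresh randomness in a reserved coordinate until the failure probability is small enough for a union bound over all subsets. We borrow that strategy. Our setting differs in that the dimension grows, the supports grow, and the adversary of Thm. 6 may also generalize cells. Doerr [8] bounds from below the discrepancy of a random point set itself, with no optimization over colorings.

**Proof techniques.** Turning a second moment estimate into an exponentially small failure probability by concentration goes back to Bollobás [4]. Lemma 5 does this with Talagrand's inequality [20]. Condition (1) is akin to the notion of spread in [2], and the averaging over disjoint attribute sets in the proof of Thm. 11 is Hoeffding's device for U-statistics [10].

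## 7 Conclusions

We have identified the minimum support at which α-protection can be achieved at low cost in two models of high-dimensional data.

For noisy tables with $\ln^4n\le d\le n$, the threshold has order $\ln n\ln d$. Below it, under the single-group rule, the costs associated with t-closeness are inherent in α-protection: a sanitizer must give up a constant fraction of the information, or bring almost all decisions within α of the overall rate on the relevant side. For uniform tables we have found the leading constant for relabeling. In the range of Cor. 12, no balanced assignment has an asymptotically smaller worst-case disparity than a lottery. An audit below these thresholds will find a discriminatory context whatever balanced decisions were made, so such a finding cannot, by itself, distinguish one decision maker from another.

Several questions remain open. Thm. 6 produces single-group contexts, and it does not cover sanitizers that replace PND values by false ones after inspecting the noisy table. Its constants are small, and we have not tried to optimize them. Thm. 11 does not allow generalization, and its lower bound stops at support $d$. Finally, our proofs show that a discriminatory context exists, and they give no polynomial-time method for finding it. It would be interesting to know whether an efficient auditor can reach the threshold.
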